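\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Z}{\mathbb{Z}}

\title{\bf Rate-Optimal Tests for Heterogeneous Treatment Effects in Regression Discontinuity Designs with a First Stage of Any Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Song and Zhao (2026a,b) test whether covariates account for all treatment effect heterogeneity at the cutoff of a fuzzy regression discontinuity design. Their limit theorem needs a first stage bounded away from zero at every covariate value and a model that is smooth in the covariates, and its rate is slower than $n^{-1/3}$. We estimate the same moment process without either condition. The share of compliers may be small, or zero, on any part of the covariate space. Only the conditional local average treatment effect must be regular in the covariates: it lies in a class with entropy exponent $\gamma$. With smoothness $s$ in the running variable and $\gamma<2+1/s$, our estimator attains the rate $n^{-s/(2s+1)}$ of a design without covariates. At every undersmoothing bandwidth it admits a Gaussian approximation and yields a bootstrap test of exact asymptotic size, uniformly over the model. Lower bounds show that neither the rate nor the threshold $2+1/s$ can be improved.
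\end{abstract}

\section{Introduction}

A policy targeted on observed characteristics misses any variation in treatment effects among people who share those characteristics. Song and Zhao (2026a) proposed a test for such variation in regression discontinuity (RD) designs. They add the conditional local average treatment effect (CLATE) $\tau(X)$ to every untreated outcome, and measure the jump $U$ at the cutoff in the joint characteristic function of the adjusted outcome and the covariates. Their Theorem 1 gives a Gaussian null limit for a kernel estimator of $U$ at the rate $(nh)^{-1/2}$, where $h$ is the testing bandwidth. A December revision (Song and Zhao, 2026b) relaxes the bandwidth conditions and is the strongest result we know for this problem.

Two restrictions remain in both versions. First, $\tau(x)$ is estimated by a ratio, so the covariate density and the share of compliers must be bounded away from zero at every $x$. This excludes any application in which some subgroup barely responds to the cutoff. Second, the rate is always slower than $n^{-1/3}$, although two derivatives in the running variable are assumed and ordinary RD estimation then achieves $n^{-2/5}$.

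This paper removes both restrictions with a different estimator of $U$. Suppose that $\tau$ belongs to a given class whose metric entropy at radius $u$ is $O(u^{-\gamma})$. For $\beta$ derivatives in $d$ covariates, $\gamma=d/\beta$. We place no lower bound on the first stage, and we require no smoothness in $x$ of the first stage, the outcome distributions or the covariate distribution. With smoothness $s$ in the running variable, the estimator converges uniformly over this model at the rate
\begin{equation}\label{rate}
\delta_n=\begin{cases}n^{-\rho},&\gamma<2+1/s,\\ n^{-\rho}\log n,&\gamma=2+1/s,\\ n^{-1/\gamma},&\gamma>2+1/s,\end{cases}
\qquad\text{where }\rho=\frac{s}{2s+1}.
\end{equation}
A Gaussian approximation and the multiplier bootstrap are uniformly valid at every undersmoothing bandwidth with $\sqrt{nh}\,\delta_n\to0$. For H\"older classes, the exponent in \eqref{rate} is minimax for estimating $U$ for all $\beta$, $d$ and $s$. The detection boundary for testing is $n^{-\rho}$ when $\gamma<2+1/s$ and is polynomially larger when $\gamma>2+1/s$.

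Two observations drive the result. The first is that the effect of estimating $\tau$ can be removed by any weight that balances a family of first-stage-weighted integrals. Because the first stage is nonnegative, a given imbalance can be opposed pointwise in $x$ without knowing the first stage. We can therefore build the weight sequentially, with no division by an estimated first stage. The second is that the fine-scale components of $\tau$ are small, so they tolerate a wide window around the cutoff. Giving each scale its own bandwidth moves the entropy threshold from the familiar value $2$ to $2+1/s$.

Section 2 discusses earlier work. Section 3 describes the model and the statistic. Section 4 contains the main theorem and the lower bounds, Section 5 treats critical values, and Section 6 concludes. All proofs are in the Appendix.

\section{Related Literature}

The adjusted outcome was introduced for instrumental variable models by Hsu, Huang and Xu (2023). The moment $U$, which follows Bierens (1982), and the first-order effect of estimating $\tau$ on it are due to Song and Zhao (2026a). Ding, Feller and Miratrix (2016) study related hypotheses in experiments. In RD designs, Hsu and Shen (2019) test whether the CLATE is constant, while Qu and Yoon (2019) and Chiang, Hsu and Sasaki (2019) test whether quantile effects are constant.

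Feir, Lemieux and Marmer (2016) and Noack and Rothe (2024) develop inference for a scalar fuzzy RD effect that is robust to a weak first stage. Here the weakly identified object is a nuisance function, and it enters the moment nonlinearly. Bennett et al.\ (2022) show that certain linear functionals of weakly identified functions admit standard inference, and our result is in the same spirit. Chen and Gao (2025) obtain one-dimensional rates for nonlinear integrals over a hypersurface, when the regression is smooth in all its arguments and the design density is bounded below.

Our construction draws on several known ideas. Orthogonal scores with sample splitting are treated by Chernozhukov et al.\ (2018). Hirshberg and Wager (2021) show that balancing a regression class can replace smoothness of the debiasing weight; see also Gu et al.\ (2026) and the adversarial estimators of Chernozhukov et al.\ (2021). Choosing each prediction so that a potential of past errors cannot grow to first order is the principle behind approachability (Blackwell, 1956; Cesa-Bianchi and Lugosi, 2006) and defensive forecasting (Vovk, Takemura and Shafer, 2005). Exponential weights were combined with chaining by Cesa-Bianchi and Lugosi (1999) and Gaillard and Gerchinovitz (2015). We add the use of monotonicity to dispense with the first stage, and the scale-dependent bandwidths. Our lower bounds use mixtures in the manner of Robins et al.\ (2009) and moment matching in the manner of Lepski, Nemirovski and Spokoiny (1999). Aronow and Lopatto (2026) study the cost of a rough design in the related problem of variance estimation.

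\section{Testing Framework}

\subsection{Model}

We observe $n$ independent copies of $(Y,D,X,R)$ with law $P$. Here $Y$ is the outcome, $D\in\{0,1\}$ is the treatment and $R$ is the running variable, with cutoff $0$. The covariates $X\in[0,1]^d$ have an arbitrary law $P_X$. We scale $R$ so that the conditions below hold on $[-1,1]$, where $R$ has conditional density $f(r|x)$ and marginal density $f_R$. Fix $s,\gamma,\bar w>0$, $\nu\in(0,1]$ and $L\ge1$. For a variable $\zeta$, write
\[
F_\zeta(x,r)=f(r|x)\,\E[\zeta\mid X=x,R=r],\qquad \Delta_\zeta(x)=F_\zeta(x,0^+)-F_\zeta(x,0^-).
\]

\medskip\noindent\textbf{Assumption A1 (Smoothness in the running variable)} Let $\zeta$ be $Y$, $De^{\ii wY}$ or $(1-D)e^{\ii wY}$, with $|w|\le\bar w$. For every $x$ and each side of the cutoff, $F_\zeta(x,r)$ is within $L|r|^s$ of a polynomial in $r$ of degree less than $s$, for $0<|r|\le1$.

\medskip\noindent\textbf{Assumption A2 (Monotonicity)} There are a function $\pi\ge0$ and probability kernels $G_0(dy|x)$ and $G_1(dy|x)$, with mean difference $\tau(x)=\int y\,(G_1-G_0)(dy|x)$, such that for $|w|\le\bar w$,
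\[
\Delta_{De^{\ii wY}}=\pi\int e^{\ii wy}dG_1,\qquad
\Delta_{(1-D)e^{\ii wY}}=-\pi\int e^{\ii wy}dG_0,\qquad \Delta_Y=\pi\tau .
\]

\noindent\textbf{Assumption A3 (Bounds)} For all $x$ and $0<|r|\le1$, the quantities $f(r|x)$, $1/f_R(r)$, $\E[|Y|^{2+\nu}\mid X=x,R=r]$ and $\int|y|\,G_0(dy|x)$ are at most $L$.

\medskip\noindent\textbf{Assumption A4 (Complexity of the CLATE)} The function $\tau$ belongs to a given class $\cT$ of Borel functions bounded by $L$. As $u\downarrow0$, the logarithm of the number of supremum-norm balls of radius $u$ needed to cover $\cT$ is $O(u^{-\gamma})$.

\medskip
Let $\cP$ be the set of laws satisfying A1--A4. Assumption A2 is the usual consequence of continuity at the cutoff and the absence of defiers (Frandsen, Fr\"olich and Melly, 2012). The kernels $G_0$ and $G_1$ are the potential outcome laws of compliers, and $\pi(x)=\Delta_D(x)$ is $f(0|x)$ times their share. We call $\pi$ the first stage and put
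\[
\mu(dx)=\pi(x)P_X(dx).
\]
The first stage may be discontinuous, may depend on $n$, and may vanish. Where it vanishes, $G_0$, $G_1$ and $\tau$ are unidentified, and the assumptions need only hold for some choice of them.

A H\"older ball of order $\beta$ satisfies A4 with $\gamma=d/\beta$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Additive and single-index classes built from uniformly bounded, uniformly Lipschitz functions have $\gamma=1$ in every dimension.

When the covariate support is a cube, the assumptions of Song and Zhao (2026b), with $l$ derivatives in $x$, imply A1--A4 with $s=2$ and $\gamma=d/l$. Indeed, their B3 and B4 give A1 and the density bounds, and place $\tau$ in a H\"older ball of order $l$. Their B5 is our conditional moment bound, and together with B3 it bounds the complier moment.

\subsection{Hypothesis of interest}

If $Y_1-Y_0=\tau(X)$ at the cutoff, then
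\[
\mathbb H_0:\quad G_1(\cdot|x)\text{ is }G_0(\cdot|x)\text{ shifted by }\tau(x),\quad\text{for $\mu$-almost every }x.
\]
Song and Zhao (2026b) give conditions for the converse. Let $\cP_0\subset\cP$ be the set of laws satisfying $\mathbb H_0$.

Let $\Omega=[-\bar w,\bar w]^{1+d}$, and let $\Phi(y,x)$ denote the function $(w,t)\mapsto e^{\ii(wy+t'x)}$ on $\Omega$. Put $\Phi'=\partial_y\Phi=\ii w\Phi$ and $W=Y+(1-D)\tau(X)$. The moment of Song and Zhao is
\begin{equation}\label{U}
U=U_P=\E\,\Delta_{\Phi(W,X)}(X)=\int\Big\{\int\Phi(y,x)\,dG_1-\int\Phi(y+\tau(x),x)\,dG_0\Big\}\mu(dx).
\end{equation}
It is identified whatever the first stage, and it vanishes under $\mathbb H_0$.

We regard $\Phi(y,x)$ as an element of the Sobolev space $\cH$ of complex functions on $\Omega$ with norm
\[
\|u\|^2=c_\Omega\sum_{\iota\in\{0,1\}^{1+d}}\int_\Omega|\partial^\iota u|^2,
\]
viewed as a real Hilbert space. Applying the one-dimensional Sobolev inequality in each coordinate shows that, for a suitable constant $c_\Omega$,
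\begin{equation}\label{sob}
\|u\|_\infty\le\|u\|,\qquad |u(\theta)-u(\theta')|\le C|\theta-\theta'|^{1/2}\|u\|.
\end{equation}
Direct differentiation gives a constant $C_\Phi$ with
\begin{equation}\label{Phi}
\|\partial_y^p\Phi(y,x)\|\le C_\Phi(1+|y|),\qquad p=0,1,2.
\end{equation}

\subsection{Test Statistics}

Take a bounded kernel $K$ supported on $[0,1]$, with $\int v^pK(v)dv=\mathbf 1(p=0)$ for integers $0\le p<s$. For $s\le2$ one may use $K(v)=4-6v$. Jumps at the cutoff are estimated with the weights
\[
\omega_h(r)=h^{-1}\operatorname{sign}(r)K(|r|/h).
\]

We first decompose $\cT$ by scale. A \emph{block} is a finite set of bounded Borel functions of $x$. A \emph{chain} for $\cT$ at sample size $m$ consists of finite collections of blocks $\cB_0,\dots,\cB_J$, called levels, and numbers $a_j>0$, $H_j\in[1,m]$ and $a_*\ge0$, with two properties. First,
\begin{equation}\label{chain}
\sup_x\sum_{b\in\cB_j}\max_{g\in b}|g(x)|\le a_j,\qquad \sum_{b\in\cB_j}(1+\log\#b)\le H_j .
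\end{equation}
Second, every $e\in\cT$ is uniformly within $a_*$ of a sum $\sum_b c_bg_b$ over all blocks, with $g_b\in b$ and $|c_b|\le1$. The \emph{cost} of the chain is $a_*+\sum_ja_j(H_j/m)^\rho$.

\begin{proposition}\label{prop}
Under A4 there is $m_0\ge3$ such that, for every $m\ge m_0$, the class $\cT$ has a chain of cost at most $C\delta_m$. For a H\"older ball, the chain can be taken to contain at most $m$ functions.
\end{proposition}

Both nuisance functions are estimated by the following \emph{balancing procedure}. Its inputs are a chain, constants $B,\epsilon>0$, and observations $(X_i,R_i,D_i,\xi_i)_{i\le m}$. The response $\xi$ lies in a separable real Hilbert space $(\mathcal K,\|\cdot\|)$ that carries a second norm $|\cdot|\le\|\cdot\|$. Put
\[
h_j=(H_j/m)^{1/(2s+1)},\qquad \lambda_j=h_j^{s+1}/a_j,\qquad
\mathsf M(u)=\min_{v\in\mathcal K}\big\{|v|+\tfrac12\|u-v\|^2\big\}.
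\]
The state $S$ has one coordinate $S_g\in\mathcal K$ for each member $g$ of each block, and its potential is
\[
\Psi(S)=\sum_j\frac1{\lambda_j}\sum_{b\in\cB_j}\Big\{\frac12+\log\sum_{g\in b}\exp\mathsf M(\lambda_jS_g)\Big\}.
\]
Start from $S^0=0$. For $i=1,\dots,m$, set
\begin{gather*}
v_i(x)=\sum_g g(x)\nabla_g\Psi(S^{i-1}),\qquad k_i(x)=-\frac{v_i(x)}{\max\{\epsilon,\|v_i(x)\|/B\}},\\
S^i_g=S^{i-1}_g+g(X_i)\,\omega_{h_j}(R_i)\{D_ik_i(X_i)-\xi_i\}\qquad\text{for $g$ at level $j$}.
\end{gather*}
The output is $\bar k=m^{-1}\sum_ik_i$. It satisfies $\|\bar k(x)\|\le B$ for all $x$.

Now fix $m_0\le m\le n/3$, $h\in(0,1]$ and $\epsilon_n>0$, and take the chain of Proposition \ref{prop}. Split the sample into parts of sizes $m$, $m$ and $N=n-2m$.
\begin{enumerate}
\item On the first part, run the procedure with $\mathcal K=\mathbb R$, $\xi=Y$, $B=L$ and $\epsilon=1$. Both norms are the absolute value. Call the output $\hat\tau$.
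\item Add to the chain a level with the single block $\{\hat\tau\}$, $a=L$ and $H=1$. On the second part, run the procedure with $\mathcal K=\{u\in\cH:u(0)=0\}$, $|\cdot|=\|\cdot\|_\infty$, $B=C_\Phi(1+2L)$, $\epsilon=\epsilon_n$ and
\[
\xi=-(1-D)\Phi'(Y+\hat\tau(X),X).
\]
Call the output $\hat k$.
\item On the third part, compute
\begin{equation}\label{Uhat}
\hat U_n=\frac1N\sum_{i>2m}\omega_h(R_i)\hat\psi_i,\qquad
\hat\psi=\Phi\big(Y+(1-D)\hat\tau(X),X\big)-\hat k(X)\{Y-D\hat\tau(X)\}.
\end{equation}
\end{enumerate}
The test statistic is $\sqrt{Nh}\,\|\hat U_n\|_*$, where $\|\cdot\|_*$ is any continuous norm on the real vector space $C(\Omega)$ of continuous complex functions. This covers the Kolmogorov--Smirnov statistic and the square root of a Cram\'er--von Mises statistic on $\Omega$.

\section{Asymptotic Theory}

We begin with the guarantee of the balancing procedure. Its constant does not involve a lower bound on $\pi$.

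\begin{lemma}\label{bal}
Let $P\in\cP$, and run the procedure on i.i.d.\ observations with a chain of cost $\delta$ for a class $\cT'$. Suppose that a function $k_0$ with $\sup_x\|k_0(x)\|\le B$ satisfies, for all $h\in(0,1]$,
\begin{equation}\label{resp}
\big|\E[\omega_h(R)\xi\mid X]-\pi(X)k_0(X)\big|\le C_0h^s,\qquad \E\|\omega_h(R)\xi\|^2\le C_0/h .
\end{equation}
Then, with $C$ depending only on $C_0$, $B$, $L$ and $K$,
\[
\E\Big[\sup_{e\in\cT'}\Big|\int(\bar k-k_0)e\,d\mu\Big|+\frac\epsilon2\int\big(\|\bar k\|^2-\|k_0\|^2\big)d\mu\Big]\le C\delta .
\]
\end{lemma}

Applying this lemma twice controls the estimation effect. Let $\cA$ be the $\sigma$-field generated by the first $2m$ observations.

\begin{lemma}\label{bias}
Uniformly over $P\in\cP$,
\[
\E\int(\hat\tau-\tau)^2d\mu\le C\delta_m,\qquad
\E\big\|\E[\hat U_n\mid\cA]-U\big\|_\infty\le C(h^s+\delta_m+\epsilon_n).
\]
\end{lemma}

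Neither $\hat\tau$ nor $\hat k$ needs to be consistent. Their errors enter the bias only through integrals against $\mu$, which gives little mass to regions with few compliers.

\subsection{Rate and Gaussian Approximation}

The distributional results use one condition on the tuning parameters.

\medskip\noindent\textbf{Assumption B (Bandwidth)} As $n\to\infty$, $m/n\to0$, $nh\to\infty$ and $\sqrt{nh}\,(h^s+\delta_m+\epsilon_n)\to0$.

\medskip
Since $\delta_m\le(n/m)^{1/2}\delta_n$, suitable $m$ and $\epsilon_n$ exist, with $\delta_m=o(\epsilon_n)$, whenever
\begin{equation}\label{bw}
nh\to\infty,\qquad nh^{2s+1}\to0,\qquad \sqrt{nh}\,\delta_n\to0 .
\end{equation}
If $\gamma<2+1/s$, the second condition implies the third, so every undersmoothing bandwidth is allowed.

Given $\cA$, let $\Z_n$ be a centered Gaussian element of $\cH$ with the same second moments as $\sqrt h\,\omega_h(R)\hat\psi$. Write $d_{BL}$ for the bounded Lipschitz distance between laws on $C(\Omega)$.

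\begin{theorem}\label{main}
Suppose Assumptions A1--A4 hold.

(i) For all $m_0\le m\le n/3$, $h\in(0,1]$ and $\epsilon_n>0$,
\[
\sup_{P\in\cP}\E\|\hat U_n-U\|_\infty\le C\{(nh)^{-1/2}+h^s+\delta_m+\epsilon_n\}.
\]
With $m=\lfloor n/3\rfloor$, $h=n^{-1/(2s+1)}$ and $\epsilon_n=\delta_n$, the right side is at most $C_1\delta_n$ for a constant $C_1$.

(ii) Under Assumption B,
\[
\sup_{P\in\cP}\E\,d_{BL}\Big(\mathcal L\big(\sqrt{Nh}\,(\hat U_n-U)\mid\cA\big),\ \mathcal L(\Z_n\mid\cA)\Big)\to0 .
\]

(iii) Suppose in addition that $\delta_m=o(\epsilon_n)$, that $P$ is fixed with $\pi(X)>0$ almost surely, and that the span of $\cT$ is dense in $L_2(\mu)$, as it is for a H\"older ball. Define
\[
k^\circ(x)=\int\Phi'(y+\tau(x),x)\,G_0(dy|x),\qquad \psi^\circ=\Phi(W,X)-k^\circ(X)\{Y-D\tau(X)\}.
\]
Then, uniformly on $\Omega$,
\[
\sqrt{Nh}\,(\hat U_n-U)=\sqrt{h/N}\sum_{i>2m}\big\{\omega_h(R_i)\psi_i^\circ-\E[\omega_h(R)\psi^\circ]\big\}+o_p(1).
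\]
If the law of $(Y,D)$ given $X=x$ and $R=r$ has one-sided weak limits at $r=0$ for almost every $x$, then $\sqrt{nh}\,(\hat U_n-U)$ converges weakly in $C(\Omega)$ to a centered Gaussian process.
\end{theorem}

Part (ii) covers every sequence of laws in $\cP$, including those whose first stage tends to zero at any speed. Under $\mathbb H_0$, part (iii) gives the conclusion of Theorem 1 of Song and Zhao (2026a) for our estimator. In their notation $-k^\circ(x)=\ii we^{\ii t'x}\kappa(w,x)$, so $\psi^\circ$ is the score of their local constant expansion with equal testing and estimating bandwidths.

The rate also improves under their own assumptions. With estimating bandwidths $h_r$ and $h_x$, their weakest conditions require $\sqrt{nh}\,(h+h_r^2+h_x^l)\to0$. They further require $nh_x^{2d}h_r^2\to\infty$ in the first version and $\sqrt{nh}/(nh_x^dh_r)\to0$ in the revision. Substituting $h_r=o((nh)^{-1/4})$ and $h_x=o((nh)^{-1/(2l)})$ gives $\sqrt{nh}=o(n^{q})$, with
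\[
q=\min\Big\{\frac13,\frac{l}{l+2d}\Big\}\qquad\text{and}\qquad q=\min\Big\{\frac13,\frac{2l}{3l+2d}\Big\},
\]
respectively. The corresponding exponent in \eqref{bw} is $\min\{2/5,l/d\}$, which is strictly larger for all $d$ and $l$. Table \ref{tab} gives examples.

\begin{table}[ht]
\centering
\caption{Limiting rate exponents with two derivatives in $r$ and in $x$}\label{tab}
\begin{tabular}{lcccccc}
\toprule
Number of covariates $d$&1&2&3&4&6&10\\
\midrule
Song and Zhao (2026a)&$1/3$&$1/3$&$1/4$&$1/5$&$1/7$&$1/11$\\
Song and Zhao (2026b)&$1/3$&$1/3$&$1/3$&$2/7$&$2/9$&$2/13$\\
Theorem \ref{main}&$2/5$&$2/5$&$2/5$&$2/5$&$1/3$&$1/5$\\
Theorem \ref{main}, additive CLATE&$2/5$&$2/5$&$2/5$&$2/5$&$2/5$&$2/5$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Asymptotic Power}

Theorem \ref{main} does not assume $\mathbb H_0$. Along local alternatives with $\sqrt{nh}\,U\to\Lambda$, part (ii) approximates $\sqrt{Nh}\,\hat U_n$ by $\Z_n+\Lambda$. Part (i) gives a test at the rate $\delta_n$ itself: reject when $\|\hat U_n\|_\infty>C_1\delta_n/\alpha$. By Markov's inequality, this test has level $\alpha$ in finite samples, and its power is at least $1-\alpha$ when $\|U\|_\infty>2C_1\delta_n/\alpha$. The next theorem bounds what any procedure can achieve.

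\begin{theorem}\label{lower}
Let $\cT$ be a H\"older ball of order $\beta>0$, let $\gamma=d/\beta$, and let $L$ be a sufficiently large constant. For every $\eta>0$ there is $c>0$ such that the following hold for all large $n$.

(i) Every test of level $\alpha$ on $\cP_0$ has power at most $\alpha+\eta$ at some $P\in\cP$ with
\[
\|U_P\|_\infty\ge c\max\big\{n^{-\rho},\,n^{-2/(2+1/s+\gamma)}\big\}.
\]

(ii) Every estimator $\tilde U$ satisfies $\sup_{P\in\cP}\E\|\tilde U-U\|_\infty\ge c\max\{n^{-\rho},n^{-1/\gamma-\eta}\}$.
\end{theorem}

The second term in (i) dominates precisely when $\gamma>2+1/s$. The rate $n^{-\rho}$ is therefore the detection boundary when $\beta>ds/(2s+1)$, and it is unattainable when $\beta<ds/(2s+1)$. By (ii), the exponent of $\delta_n$ is optimal for estimation on both sides of the threshold. All laws used in the proof have a first stage bounded away from zero, so allowing a weak first stage costs nothing in these exponents. The terms involving $\gamma$ do exploit the absence of smoothness in $x$ of functions other than $\tau$.

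\section{Critical Values}

The covariance of $\Z_n$ is unknown and need not converge when the first stage is weak. A multiplier bootstrap tracks it without repeating the balancing procedure.
\begin{itemize}
\item\textbf{Step 1}\quad Compute $\hat U_n$ and the scores $\hat\psi_i$ in \eqref{Uhat}.
\item\textbf{Step 2}\quad With independent standard normal $V_i$, form $\G_n^*=\sqrt{h/N}\sum_{i>2m}V_i\,\omega_h(R_i)\hat\psi_i$.
\item\textbf{Step 3}\quad Let $\hat c$ be the $1-\alpha$ quantile of $\|\G_n^*\|_*$ given the data. Reject if $\sqrt{Nh}\,\|\hat U_n\|_*>\hat c$.
\end{itemize}

\begin{theorem}\label{boot}
Suppose Assumptions A1--A4 and B hold, and let $\alpha\in(0,1)$.

(i) We have
\[
\sup_{P\in\cP}\Big|P\big(\sqrt{Nh}\,\|\hat U_n-U\|_*>\hat c\big)-\alpha\Big|\to0 .
\]
In particular, the rejection probability tends to $\alpha$ uniformly over $\cP_0$.

(ii) For all large $n$ and every $P\in\cP$ with $U\ne0$, the rejection probability is at least $1-C/(\alpha\sqrt{nh}\,\|U\|_*)$.
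\end{theorem}

The test is thus asymptotically neither liberal nor conservative, even when there are no compliers. Part (i) also gives uniformly valid confidence bands for $U$. To interpret (ii), take an alternative with $U\ne0$ and multiply its first stage by $p_n\to0$. This multiplies $U$ by $p_n$, so the test remains consistent if $p_n\sqrt{nh}\to\infty$. When $\gamma<2+1/s$, such a bandwidth exists whenever $p_nn^{\rho}\to\infty$.

\section{Conclusion}

Unexplained treatment effect heterogeneity at an RD cutoff can be tested at the rate of an RD problem without covariates, uniformly over the strength of the first stage. It suffices that the CLATE lie in a class with entropy exponent below $2+1/s$, and this threshold is sharp.

Some questions remain. A logarithmic gap is left at the threshold. Above it we determine the exponent for estimating $U$, but only bracket the exponent for testing. The procedure takes $s$, $L$ and $\cT$ as inputs, and for a general class its chain can be exponentially large. We have not studied its performance in simulations.

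\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aronow, P. M. and P. Lopatto (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bauschke, H. H. and P. L. Combettes (2017). \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer.

Bennett, A., N. Kallus, X. Mao, W. Newey, V. Syrgkanis and M. Uehara (2022). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.

Bierens, H. J. (1982). Consistent model specification tests. \emph{J. Econometrics} 20.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.} 6.

Borell, C. (1974). Convex measures on locally convex spaces. \emph{Ark. Mat.} 12.

Cesa-Bianchi, N. and G. Lugosi (1999). On prediction of individual sequences. \emph{Ann. Statist.} 27.

Cesa-Bianchi, N. and G. Lugosi (2006). \emph{Prediction, Learning, and Games}. Cambridge University Press.

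Chen, X. and W. Y. Gao (2025). Thin sets are not equally thin: Minimax learning of submanifold integrals. arXiv:2507.12673.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics J.} 21.

Chernozhukov, V., W. Newey, R. Singh and V. Syrgkanis (2021). Adversarial estimation of Riesz representers. arXiv:2101.00009.

Chiang, H. D., Y.-C. Hsu and Y. Sasaki (2019). Robust uniform inference for quantile treatment effects in regression discontinuity designs. \emph{J. Econometrics} 211.

Ding, P., A. Feller and L. Miratrix (2016). Randomization inference for treatment effect variation. \emph{J. R. Stat. Soc. B} 78.

Feir, D., T. Lemieux and V. Marmer (2016). Weak identification in fuzzy regression discontinuity designs. \emph{J. Bus. Econom. Statist.} 34.

Frandsen, B. R., M. Fr\"olich and B. Melly (2012). Quantile treatment effects in the regression discontinuity design. \emph{J. Econometrics} 168.

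Gaillard, P. and S. Gerchinovitz (2015). A chaining algorithm for online nonparametric regression. \emph{Proc. COLT}.

Gu, Y., Q. Yin, T. Cai and J. Fan (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hirshberg, D. A. and S. Wager (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49.

Hsu, Y.-C., T.-C. Huang and H. Xu (2023). Testing for unobserved heterogeneous treatment effects with observational data. \emph{Econometric Theory} 39.

Hsu, Y.-C. and S. Shen (2019). Testing treatment effect heterogeneity in regression discontinuity designs. \emph{J. Econometrics} 208.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.

Noack, C. and C. Rothe (2024). Bias-aware inference in fuzzy regression discontinuity designs. \emph{Econometrica} 92.

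Qu, Z. and J. Yoon (2019). Uniform inference on quantile effects under sharp regression discontinuity designs. \emph{J. Bus. Econom. Statist.} 37.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3.

Song, X. and H. Zhao (2026a). Testing for heterogeneous treatment effects in regression discontinuity designs. arXiv:2609.27691, September version.

Song, X. and H. Zhao (2026b). Testing for treatment effect heterogeneity beyond conditional location shifts in regression discontinuity designs. arXiv:2609.27691, version dated December 30.

van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

von Bahr, B. and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36.

Vovk, V., A. Takemura and G. Shafer (2005). Defensive forecasting. \emph{Proc. AISTATS}.
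\par}

\section{Appendix}

\subsection{Notation}

Constants $C$ and $c$ may change between lines. Unless stated otherwise, they depend only on the constants in A1--A4, on $d$, $\cT$ and $K$, and on $\|\cdot\|_*$. We abbreviate $\omega_h(R)$ to $\omega_h$. For a state $S$, put $\mathsf V(S)=\sum_b\max_{g\in b}|S_g|$, where the sum runs over all blocks. This is a norm.

\subsection{Preliminary results}

We have $\E[\omega_h\zeta\mid X=x]=\int_0^1K(v)\{F_\zeta(x,hv)-F_\zeta(x,-hv)\}dv$. The moment conditions on $K$, together with A1 and A3, therefore give
\begin{align}
|\E[\omega_h\zeta\mid X]-\Delta_\zeta(X)|&\le Ch^s&&\text{for every $\zeta$ in A1},\label{K1}\\
\E[|\omega_h|^p(1+|Y|)^p\mid X]&\le Ch^{1-p}&&\text{for }1\le p\le2+\nu.\label{K2}
\end{align}
Taking $w=0$ shows that \eqref{K1} applies to $\zeta=D$. Also $\pi\le L$, so $\mu$ has mass at most $L$.

\begin{lemma}\label{pot}
The potential satisfies $\mathsf V\le\Psi$ and $\Psi(0)\le m\sum_ja_jh_j^s$. For all states $S,S'$, all blocks $b$ and all $z\in\mathcal K$,
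\begin{gather}
\sum_{g\in b}|\langle\nabla_g\Psi(S),z\rangle|\le|z|,\label{grad}\\
\Psi(S+S')\le\Psi(S)+\sum_g\langle\nabla_g\Psi(S),S'_g\rangle+\sum_j\lambda_j\sum_{b\in\cB_j}\max_{g\in b}\|S'_g\|^2.\label{smooth}
\end{gather}
\end{lemma}

\begin{proof}
The function $\mathsf M$ is the Moreau envelope of a continuous convex function. It is therefore differentiable with a $1$-Lipschitz gradient (Bauschke and Combettes, 2017, Chapter 12). Since $|v|\ge|u|-\|u-v\|$, we have $|u|-\frac12\le\mathsf M(u)\le|u|$. These bounds and $H_j/\lambda_j=ma_jh_j^s$ give the first two claims.

Translating $v$ in the definition of $\mathsf M$ gives $|\mathsf M(u+z)-\mathsf M(u)|\le|z|$, and hence $|\langle\nabla\mathsf M(u),z\rangle|\le|z|$. In a block at level $j$ we have $\nabla_g\Psi=p_g\nabla\mathsf M(\lambda_jS_g)$, where the $p_g\propto\exp\mathsf M(\lambda_jS_g)$ sum to one. This proves \eqref{grad}.

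Put $y_g=\mathsf M(\lambda_j(S_g+S'_g))-\mathsf M(\lambda_jS_g)$. The second derivative of $t\mapsto\log\sum_gp_ge^{ty_g}$ is a variance, and is at most $\max_gy_g^2$. Thus
\[
\log\sum_gp_ge^{y_g}\le\sum_gp_gy_g+\tfrac12\max_gy_g^2 .
\]
Insert $|y_g|\le\lambda_j\|S'_g\|$ and $y_g\le\lambda_j\langle\nabla\mathsf M(\lambda_jS_g),S'_g\rangle+\frac12\lambda_j^2\|S'_g\|^2$. Dividing by $\lambda_j$ and summing over blocks proves \eqref{smooth}.
\end{proof}

Call a nonrandom $\cH$-valued function $\psi$ of $(Y,D,X)$ \emph{admissible} if $\|\psi\|\le C_2(1+|Y|)$ and its value at $0\in\Omega$ is $1$. By \eqref{Phi} we can fix $C_2$ so that $\psi^\circ$ and every realization of $\hat\psi$ are admissible. For $P\in\cP$ and admissible $\psi$, put
\[
\G_n(\psi)=\sqrt{h/N}\sum_{i>2m}\{\omega_h(R_i)\psi_i-\E[\omega_h\psi]\}.
\]
Define $\G_n^*(\psi)$ and $\Z_n(\psi)$ as in the text, with $\psi$ in place of $\hat\psi$. Independence and \eqref{K2} give
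\begin{equation}\label{tight}
\E\|\G_n(\psi)\|^2\le\E\|\G_n^*(\psi)\|^2=\E\|\Z_n(\psi)\|^2=h\,\E\|\omega_h\psi\|^2\le C.
\end{equation}

\begin{lemma}\label{clt}
Let $h\to0$ and $Nh\to\infty$. Take any $P_n\in\cP$ and admissible $\psi_n$. Every subsequence has a further subsequence along which $\G_n(\psi_n)$, $\Z_n(\psi_n)$ and, conditionally on the data in probability, $\G_n^*(\psi_n)$ converge weakly in $C(\Omega)$ to the same centered Gaussian element $\Z$. Moreover, $\operatorname{Var}\Z(0)>0$.
\end{lemma}

\begin{proof}
By \eqref{sob} and the Arzel\`a--Ascoli theorem, balls of $\cH$ are relatively compact in $C(\Omega)$. Hence $\G_n$ and $\Z_n$ are tight by \eqref{tight}. Pass to a subsequence along which $\Z_n$ converges weakly. The limit $\Z$ is centered Gaussian and the covariances converge. By A3, $\operatorname{Var}\Z(0)=\lim h\E\omega_h^2\ge2L^{-1}\int K^2>0$.

Let $\zeta_n$ be a fixed real linear combination of the real and imaginary parts of $\psi_n$ at finitely many points of $\Omega$. By \eqref{K2},
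\[
h(\E[\omega_h\zeta_n])^2=O(h),\qquad N(h/N)^{1+\nu/2}\,\E|\omega_h\zeta_n|^{2+\nu}=O((Nh)^{-\nu/2}).
\]
Lyapunov's theorem gives convergence of the finite-dimensional laws of $\G_n$ to those of $\Z$. With tightness, $\G_n$ converges weakly to $\Z$.

The von Bahr--Esseen (1965) inequality states that $\E|\sum_iT_i|^p\le2\sum_i\E|T_i|^p$ for independent centered $T_i$ and $p\in[1,2]$. With $p=1+\nu/2$, it and the second bound above give
\[
\frac hN\sum_{i>2m}\omega_h(R_i)^2\zeta_{ni}^2-h\E[\omega_h^2\zeta_n^2]\to0\quad\text{in probability}.
\]
Since $\G_n^*$ is conditionally Gaussian, its finite-dimensional laws converge in probability to those of $\Z$. Let $\Pi$ be multilinear interpolation on a grid of mesh $\eta$. By \eqref{sob}, $\|u-\Pi u\|_\infty\le C\sqrt\eta\,\|u\|$. Writing $\mathcal L^*$ for the law given the data and using \eqref{tight},
\[
\E\,d_{BL}\big(\mathcal L^*(\G_n^*),\mathcal L(\Z_n)\big)\le\E\,d_{BL}\big(\mathcal L^*(\Pi\G_n^*),\mathcal L(\Pi\Z_n)\big)+C\sqrt\eta .
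\]
Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}

For $j\ge0$, choose an $L2^{-j}$-net $\mathcal N_j\subset\cT$ with $\log\#\mathcal N_j\le C2^{j\gamma}$, and put $\mathcal N_{-1}=\{0\}$. Let level $j$ consist of the single block
\[
\{g-g':g\in\mathcal N_j,\ g'\in\mathcal N_{j-1},\ \|g-g'\|_\infty\le3L2^{-j}\}.
\]
Then \eqref{chain} holds with $a_j=3L2^{-j}$ and $H_j=C2^{j\gamma}$. Let $J$ be the last level with $H_J\le m$, which exists for large $m$. Telescoping the nearest net points of $e\in\cT$ gives the second property of a chain, with $a_*=L2^{-J}\le Cm^{-1/\gamma}$. The cost is at most
\[
Cm^{-1/\gamma}+Cm^{-\rho}\sum_{j\le J}H_j^{\rho-1/\gamma}\le C\delta_m,
\]
because the sum is geometric and $1/\rho=2+1/s$.

For a H\"older ball, let $e_j$ equal, on each dyadic cube $Q$ of side $2^{-j}$, the Taylor polynomial of $e$ of degree $\lceil\beta\rceil-1$ at the center $x_Q$. Put $e_{-1}=0$. Then $\|e-e_j\|_\infty\le C2^{-j\beta}$, so $e_j-e_{j-1}$ is a polynomial bounded by $C2^{-j\beta}$ on each $Q$. By equivalence of norms, its coefficients in the monomials $\{2^j(x-x_Q)\}^\iota$ are at most $C'2^{-j\beta}$ in absolute value. Take each function $C'2^{-j\beta}\mathbf 1_Q(x)\{2^j(x-x_Q)\}^\iota$, $|\iota|<\beta$, as a separate block. Then $a_j=C2^{-j\beta}$ and $H_j=C2^{jd}$, and the same choice of $J$ gives the same cost. For a large enough constant in $H_j$, the total number of functions is at most $H_J\le m$. \qed

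\subsection{Proof of Lemma \ref{bal}}

Put $\delta'=\sum_ja_jh_j^s$, so that $\delta=a_*+\delta'$. Let $\E_{i-1}$ denote expectation given the first $i-1$ observations, which determine $v_i$ and $k_i$. Write $Z_{ij}=\omega_{h_j}(R_i)\{D_ik_i(X_i)-\xi_i\}$. Since $\|k_i\|\le B$, \eqref{resp}, \eqref{K1} and \eqref{K2} give
\begin{equation}\label{Z}
\big|\E_{i-1}[Z_{ij}\mid X_i]-\pi(X_i)(k_i-k_0)(X_i)\big|\le Ch_j^s,\qquad \E_{i-1}\|Z_{ij}\|^2\le C/h_j .
\end{equation}
By \eqref{chain}, $\sum_{b\in\cB_j}\max_{g\in b}g(x)^2\le a_j^2$. Therefore
\begin{equation}\label{quad}
\E_{i-1}\sum_j\lambda_j\sum_{b\in\cB_j}\max_{g\in b}\|g(X_i)Z_{ij}\|^2\le C\sum_j\frac{\lambda_ja_j^2}{h_j}=C\delta'.
\end{equation}

\emph{Step 1: the potential.} Let $v_{ij}$ be the contribution of level $j$ to $v_i$. By \eqref{chain} and \eqref{grad}, $|\langle v_{ij}(x),z\rangle|\le a_j|z|$. For the $i$th update, the linear term in \eqref{smooth} is $\sum_j\langle v_{ij}(X_i),Z_{ij}\rangle$. Hence \eqref{Z} and \eqref{quad} give
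\[
\E_{i-1}\Psi(S^i)-\Psi(S^{i-1})\le\int\langle v_i,k_i-k_0\rangle\,d\mu+C\delta'.
\]
The point $k_i(x)$ is the projection of $-v_i(x)/\epsilon$ onto the ball of radius $B$. It therefore minimizes $\langle v_i(x),k\rangle+\frac\epsilon2\|k\|^2$ over that ball, which contains $k_0(x)$. Thus, at every $x$,
\[
\langle v_i,k_i-k_0\rangle\le\tfrac\epsilon2\big(\|k_0\|^2-\|k_i\|^2\big).
\]
This inequality can be integrated against $\mu$ because $\pi\ge0$. Sum over $i$, and use Lemma \ref{pot} and $\|\bar k\|^2\le m^{-1}\sum_i\|k_i\|^2$. This gives
\begin{equation}\label{step1}
\E\Big[\frac{\mathsf V(S^m)}m+\frac\epsilon2\int\big(\|\bar k\|^2-\|k_0\|^2\big)d\mu\Big]\le C\delta'.
\end{equation}

\emph{Step 2: the sampling error.} Let $\tilde S^i$ be the martingale that starts at $0$ and has increments $g(X_i)Z_{ij}-\E_{i-1}[g(X_i)Z_{ij}]$. Apply \eqref{smooth} to its updates. The linear term has conditional mean zero. By Jensen's inequality, centering multiplies the bound \eqref{quad} by at most $4$. Thus
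\begin{equation}\label{step2}
\E\,\mathsf V(\tilde S^m)\le\E\Psi(\tilde S^m)\le Cm\delta'.
\end{equation}

\emph{Step 3: the population imbalance.} Put $I_g=\int(\bar k-k_0)g\,d\mu$. By \eqref{Z}, for $g$ at level $j$,
\[
|S^m_g-\tilde S^m_g-mI_g|\le Cmh_j^s\,\E|g(X)|.
\]
With \eqref{chain}, this yields $m\mathsf V(I)\le\mathsf V(S^m)+\mathsf V(\tilde S^m)+Cm\delta'$. The second property of a chain gives
\[
\sup_{e\in\cT'}\Big|\int(\bar k-k_0)e\,d\mu\Big|\le\mathsf V(I)+2BLa_* .
\]
Combining these two bounds with \eqref{step1} and \eqref{step2} proves the lemma. \qed

\subsection{Proof of Lemma \ref{bias}}

In the first run, \eqref{resp} holds with $k_0=\tau$, by A2, \eqref{K1} and \eqref{K2}. Moreover, $\tau\in\cT$ and
\[
\frac12\int(\hat\tau-\tau)^2d\mu=-\int(\hat\tau-\tau)\tau\,d\mu+\frac12\int(\hat\tau^2-\tau^2)\,d\mu .
\]
Lemma \ref{bal} with $\epsilon=1$ proves the first claim.

For the second run, condition on the first part of the sample and put
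\begin{equation}\label{k0}
k_0(x)=\int\Phi'(y+\hat\tau(x),x)\,G_0(dy|x).
\end{equation}
By \eqref{Phi} and A3, $\|k_0\|\le C_\Phi(1+2L)=B$. Both $k_0$ and $\xi$ vanish at $0\in\Omega$. At $(w,t)$, the response is $(1-D)e^{\ii wY}$ times the bounded factor $-\ii we^{\ii(w\hat\tau(X)+t'X)}$, which depends only on $X$. Hence A2 and \eqref{K1} give the first condition in \eqref{resp}. The second follows from \eqref{Phi} and \eqref{K2}.

The enlarged chain is a chain for $\cT'=\cT\cup\{\hat\tau\}$, and the added level costs $Lm^{-\rho}\le L\delta_m$. Since $\int\|k_0\|^2d\mu\le B^2L$, Lemma \ref{bal} yields
\begin{equation}\label{imb}
\E\sup_{e\in\cT'}\Big\|\int(\hat k-k_0)e\,d\mu\Big\|_\infty\le C(\delta_m+\epsilon_n),\qquad
\E\int\big(\|\hat k\|^2-\|k_0\|^2\big)d\mu\le\frac{C\delta_m}{\epsilon_n}.
\end{equation}

Now condition on $\cA$ and apply \eqref{K1} and A2 to each term of $\hat\psi$. Subtracting \eqref{U} gives, in the supremum norm,
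\[
\E[\hat U_n\mid\cA]-U=\int\Big[\int\{\Phi(y+\tau,x)-\Phi(y+\hat\tau,x)\}\,dG_0-\hat k\,(\tau-\hat\tau)\Big]d\mu+O(h^s).
\]
Since $\|\partial_y^2\Phi\|_\infty\le\bar w^2$, Taylor's formula gives
\[
\big\|\E[\hat U_n\mid\cA]-U\big\|_\infty\le\Big\|\int(\hat k-k_0)(\tau-\hat\tau)\,d\mu\Big\|_\infty+\frac{\bar w^2}2\int(\hat\tau-\tau)^2d\mu+Ch^s .
\]
Both $\tau$ and $\hat\tau$ belong to $\cT'$, so \eqref{imb} and the first claim complete the proof. \qed

\subsection{Proof of Theorem \ref{main}}

Write
\begin{equation}\label{dec}
\sqrt{Nh}\,(\hat U_n-U)=\G_n(\hat\psi)+\mathsf b_n,\qquad \mathsf b_n=\sqrt{Nh}\,\big(\E[\hat U_n\mid\cA]-U\big),
\end{equation}
where $\hat\psi$ is held fixed in the centering of $\G_n$. The function $\hat\psi$ and the term $\mathsf b_n$ are determined by $\cA$, and the third part of the sample is independent of $\cA$.

(i) Apply \eqref{tight} conditionally on $\cA$, and use Lemma \ref{bias} and $N\ge n/3$.

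(ii) Assumption B implies $h\to0$ and, by Lemma \ref{bias},
\begin{equation}\label{bn}
\sup_{P\in\cP}\E\|\mathsf b_n\|_\infty\to0 .
\end{equation}
The distance $d_{BL}(\mathcal L(\G_n(\psi)),\mathcal L(\Z_n(\psi)))$ tends to zero uniformly over $P\in\cP$ and admissible $\psi$. Otherwise a sequence along which it stays away from zero would contradict Lemma \ref{clt}. Adding $\mathsf b_n$ changes the distance by at most $\|\mathsf b_n\|_\infty$. Conditioning on $\cA$ proves the claim.

(iii) Let $k_0$ be as in \eqref{k0}. By \eqref{Phi} and A3, $\|k_0-k^\circ\|\le C|\hat\tau-\tau|$. Lemma \ref{bias} then gives $\E\int\|k_0-k^\circ\|^2d\mu\to0$. By \eqref{imb},
\begin{equation}\label{strong}
\E\int\|\hat k-k_0\|^2d\mu\le\frac{C\delta_m}{\epsilon_n}-2\,\E\int\langle\hat k-k_0,k_0\rangle\,d\mu .
\end{equation}

We show that the last term tends to zero. Let $\mathcal D\subset\cH$ be the span of the representers of the functionals $u\mapsto\operatorname{Re}u(\theta)$ and $u\mapsto\operatorname{Im}u(\theta)$, $\theta\in\Omega$. It is dense because its orthogonal complement is $\{0\}$. Given $\eta>0$, there is therefore a finite sum $\sum_pe_pu_p$, with $e_p\in\cT$ and $u_p\in\mathcal D$, within $\eta$ of $k^\circ$ in $L_2(\mu;\cH)$. Each $u_p$ satisfies $|\langle z,u_p\rangle|\le C_p\|z\|_\infty$ for some $C_p$, so \eqref{imb} gives
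\[
\E\Big|\int\langle\hat k-k_0,e_pu_p\rangle\,d\mu\Big|\to0 .
\]
As $\|\hat k-k_0\|\le2B$, the Cauchy--Schwarz inequality bounds the last term of \eqref{strong} by $C\eta+o(1)$ in absolute value. Since $\eta$ is arbitrary, it tends to zero.

It follows that the uniformly bounded functions
\[
q_n(x)=\E\big[|\hat\tau(x)-\tau(x)|^2+\|\hat k(x)-k^\circ(x)\|^2\big]
\]
satisfy $\int q_nd\mu\to0$. For each $\eta>0$ we have $\int q_ndP_X\le\eta^{-1}\int q_nd\mu+CP(\pi(X)\le\eta)$, so $\int q_ndP_X\to0$ as well. By \eqref{Phi},
\[
\|\hat\psi-\psi^\circ\|\le C(1+|Y|)\{|\hat\tau-\tau|+\|\hat k-k^\circ\|\}(X).
\]
Hence \eqref{K2} gives $\E\|\G_n(\hat\psi)-\G_n(\psi^\circ)\|^2\le C\int q_ndP_X\to0$. Together with \eqref{dec} and \eqref{bn}, this proves the expansion.

Finally, let $\zeta$ be a product of two real or imaginary parts of values of $\psi^\circ$. It is continuous in $(Y,D)$ and is uniformly integrable by A3. If the one-sided limit laws exist, dominated convergence gives
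\[
h\,\E[\omega_h^2\zeta]\to\Big(\int K^2\Big)\,\E\big[F_\zeta(X,0^+)+F_\zeta(X,0^-)\big].
\]
All subsequential limits of $\G_n(\psi^\circ)$ in Lemma \ref{clt} then have the same covariance. Since $N/n\to1$, the asserted weak convergence follows. \qed

\subsection{Proof of Theorem \ref{lower}}

Divide $[0,1]^d$ into $M^d$ equal cubes. On each cube let $\phi$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, equal to $1$ at the center and to $0$ near the boundary. There is $c_1>0$ such that multiplying $\phi$ on each cube by any constant of absolute value at most $c_1M^{-\beta}$ gives a member of $\cT$. Throughout, $R$ is uniform on $[-1,1]$ and independent of $X$, and $w_0=\min\{\bar w,1\}$.

\medskip
(i) Let $X$ be uniform and $D=\mathbf 1(R\ge0)$, so that $\pi=1/2$. For small $a>0$, take $M=\lfloor(c_1/a)^{1/\beta}\rfloor$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put
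\[
u=u(x,r)=a\,\phi(x)\,\chi(ra^{-1/s})\,\mathbf 1(r\ge0).
\]
Let $f_0$ be the logistic density. It is even, satisfies $|f_0'|\le f_0$, and has a positive characteristic function $\hat f_0$. Assign a sign $\sigma$ to each cube, and consider two conditional densities of $Y$:
\begin{align*}
p_\sigma(y)&=f_0(y-\sigma(1+u)),\\
q_\sigma(y)&=f_0(y-\sigma)+\frac12\sum_{\sigma'=\pm1}\{f_0(y-\sigma'(1+u))-f_0(y-\sigma')\}.
\end{align*}
The sum in $q_\sigma$ is even in $y$, integrates to zero, and is bounded in absolute value by $Cuf_0(y)$. For small $a$, therefore, $q_\sigma$ is a density with mean $\sigma$.

Under $p_\sigma$, the hypothesis $\mathbb H_0$ holds with $\tau=a\sigma\phi\in\cT$. Under $q_\sigma$ we have $\tau=0$. Since $|u(x,r)-u(x,0)|\le(2r)^s$ for $r\ge0$, both families satisfy A1 with constant polynomials, and both lie in $\cP$ for large $L$. Under every $q_\sigma$, for $a\le1/2$,
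\[
|U(w_0,0)|=\frac{\hat f_0(w_0)}2\int\{\cos w_0-\cos(w_0(1+a\phi))\}\,dx\ge c_2a .
\]
Here we used that the sine increases on $[0,3/2]$ and that $\int\phi$ does not depend on $M$.

Draw the signs independently and uniformly, and compare the two resulting mixtures for the sample. The cube labels of the observations have the same law under both. Given the labels, each mixture is a product over cubes. A cube containing at most one observation contributes the same factor to both, because $p_1+p_{-1}=q_1+q_{-1}$.

For a fixed sign, $\int(p_\sigma-q_\sigma)^2/p_\sigma\,dy\le Cu^2$. The squared Hellinger distance for one observation in a cube is therefore at most $Ca^{2+1/s}$. This squared distance is jointly convex and is subadditive over products. Hence a cube with $n'\ge2$ observations contributes at most $Cn'a^{2+1/s}$. The expected number of observations that share a cube with another is at most $n\min\{1,nM^{-d}\}$, and $M^{-d}\le Ca^\gamma$. The squared Hellinger distance between the mixtures is thus at most
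\[
C\min\{na^{2+1/s},\ n^2a^{2+1/s+\gamma}\}.
\]
Take $a=c_3\max\{n^{-\rho},n^{-2/(2+1/s+\gamma)}\}$ with $c_3$ small. The total variation distance is then at most $\eta$. A level-$\alpha$ test has average power at most $\alpha+\eta$ over the $q_\sigma$, which proves (i).

\medskip
(ii) Take $c$ from the proof of (i) with $\eta=1/2$, and consider the test that rejects when $\|\tilde U\|_\infty>cn^{-\rho}/2$. Its two worst-case error probabilities sum to at least $1/2$. By Markov's inequality, the maximal risk of $\tilde U$ is at least $cn^{-\rho}/8$.

For the other term, fix an integer $p$ with $2/(p\gamma)\le\eta$. Choose $M$ with $M^d\asymp n^{1+2/p}$ and put $a=c_1M^{-\beta}$. Let $X$ be uniform on the centers of the cubes, and attach to each center $x$ a number $z_x\in[1/4,1/2]$. Independently of $R$, a unit at $x$ is
\begin{itemize}
\item a complier with $(Y_0,Y_1)=(1,1+a)$, with probability $1/4$;
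\item a complier with $(Y_0,Y_1)=(0,0)$, with probability $z_x$;
\item a never-taker with $Y_0=0$, with probability $3/4-z_x$.
\end{itemize}
Then $\pi\ge1/4$ and $\tau(x)=a/(1+4z_x)$, which extends to a member of $\cT$. These laws lie in $\cP$. By \eqref{U},
\begin{align*}
U(w_0,0)&=\frac1{2M^d}\sum_x\Big\{\tfrac14e^{\ii w_0(1+a)}+z_x-e^{\ii w_0\tau(x)}\big(\tfrac14e^{\ii w_0}+z_x\big)\Big\}\\
&=\frac{\ii w_0a(e^{\ii w_0}-1)}{2M^d}\sum_x\frac{z_x}{1+4z_x}+O(a^2).
\end{align*}

Consider the signed measure that takes the $(p+1)$st finite difference on equally spaced points of $[1/4,1/2]$. Its normalized positive and negative parts are probability laws with the same first $p$ moments. They give different means to $z/(1+4z)$, because the $(p+1)$st derivative of this function does not vanish. Draw the $z_x$ independently from either law. By the law of large numbers, $U(w_0,0)/a$ converges in probability to different constants under the two priors.

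The law of an observation at $x$ is affine in $z_x$. The two mixtures for the sample therefore agree on the event that no center receives more than $p$ observations. The complement has probability at most $n^{p+1}M^{-dp}=O(1/n)$. An estimator with risk $o(a)$ would distinguish the mixtures with error probabilities tending to zero, which is impossible. Hence the maximal risk is at least a constant multiple of $a\asymp n^{-(1+2/p)/\gamma}\ge n^{-1/\gamma-\eta}$. \qed

\subsection{Proof of Theorem \ref{boot}}

(i) Take any $P_n\in\cP$, admissible $\psi_n$ and nonrandom $b_n\in C(\Omega)$ with $\|b_n\|_\infty\to0$. Let $c_n^*$ be the conditional $1-\alpha$ quantile of $\|\G_n^*(\psi_n)\|_*$. Pass to a subsequence as in Lemma \ref{clt}, and let $F$ be the distribution function of $\|\Z\|_*$.

A centered Gaussian law on a separable Banach space gives positive mass to every ball about the origin, and it is log-concave (Borell, 1974). Thus $F$ is positive and log-concave on $(0,\infty)$. It is therefore continuous there, and strictly increasing wherever $F<1$. Also $F(0)=0$, because $\operatorname{Var}\Z(0)>0$. It follows that $c_n^*\to F^{-1}(1-\alpha)$ in probability, and
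\[
P_n\big(\|\G_n(\psi_n)+b_n\|_*>c_n^*\big)\to\alpha .
\]
The sequences were arbitrary. For any $\eta_n\to0$, this convergence is therefore uniform over $P\in\cP$, admissible $\psi$ and $\|b\|_\infty\le\eta_n$. By \eqref{bn}, we can choose $\eta_n\to0$ with $\sup_PP(\|\mathsf b_n\|_\infty>\eta_n)\to0$. Conditioning on $\cA$ in \eqref{dec} proves (i).

(ii) Markov's inequality, applied conditionally on the data, and \eqref{tight} give $\E\hat c\le C/\alpha$. Theorem \ref{main}(i) and Assumption B give $\E[\sqrt{Nh}\,\|\hat U_n-U\|_*]\le C$ for large $n$. If the test does not reject, then
\[
\sqrt{Nh}\,\|U\|_*\le\hat c+\sqrt{Nh}\,\|\hat U_n-U\|_* .
\]
By Markov's inequality, this event has probability at most $C/(\alpha\sqrt{nh}\,\|U\|_*)$. \qed

\end{document}
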